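\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Rh}{\hat{\mathcal{R}}}

\title{Optimal Generalization Bounds for Learning via\\ $(\epsilon,\gamma,\tau)$-Good Similarity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the theory of $(\epsilon,\gamma,\tau)$-good similarity functions, an $L_1$-constrained classifier is learned from the similarities between $n$ labeled examples and $N$ landmarks. The robustness bound of \citet{nicolae} for this classifier uses the regularity of the similarity, while the usual Rademacher bound uses the number of landmarks. Neither is tight in general. In this paper, we determine the best distribution-free uniform bound, up to an absolute constant, for \emph{every} bounded similarity function. It is governed by the ability of the similarity to fit random signs on only $\log N$ points. For $1$-lipschitz similarities and $N\le 2^n$, the optimal rate is $(\log N)^{1/2-1/d}/(\gamma\sqrt n)$ in dimension $d\geq3$ and $\sqrt{\log\log N}/(\gamma\sqrt n)$ in dimension $2$, whereas robustness gives $n^{-1/(d+2)}/\gamma$.
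\end{abstract}

\section{Introduction}

The framework of \citet{bbs} turns any bounded similarity function into a learning algorithm: each instance is described by its similarities to some landmarks, and a linear separator of small $L_1$ norm is fitted to this description. It is natural to ask which property of the similarity controls the gap between the true and empirical losses of such a separator. \citet{nicolae} showed, through algorithmic robustness, that a lipschitz condition is sufficient. However, their bound does not benefit from the limited number of landmarks, and the classical bound that does benefit from it ignores the similarity.

In this paper, we answer the question in the worst case over distributions. We first prove that the normalized worst-case Rademacher complexity of $N$ functions stops growing, up to a constant, once the sample has $\log N$ points. From this we derive a generalization bound that implies the two previous ones up to constants, together with a matching lower bound for each individual similarity. We then evaluate the bound for lipschitz similarities in every dimension.

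\section{Notations and Related Work}\label{sec:notations}

The instance space $\X$ is the Euclidean unit ball of $\mathbb{R}^d$, although its geometry plays no role in Theorems~\ref{thm:sat}--\ref{thm:lower}. The training sample consists of $n$ independent examples $z_i=(x_i,y_i)$ from a distribution $P$ on $\X\times\{-1,1\}$. A similarity is a measurable function $K:\X\times\X\to[-1,1]$, not necessarily symmetric, and we set $b=\sup|K|$. We call $K$ \emph{$L$-lipschitz} if every function $K(\cdot,x')$ is $L$-lipschitz for the Euclidean norm.

We write $(a)_+=\max(a,0)$, $\mu f=\int f\,d\mu$, and $\mu_S$ for the empirical measure of a tuple $S$. The $\sigma_i$ are independent uniform signs and the $g_i$ are independent standard Gaussian variables. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}\citep{bbs}
A similarity $K$ is $(\epsilon,\gamma,\tau)$-good in hinge loss for $P$ if some random indicator $R$ with $\Pr(R(x'))\geq\tau$ satisfies
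$\E_{(x,y)}\big(1-\frac{y}{\gamma}\,\E_{(x',y')}[y'K(x,x')\mid R(x')]\big)_+\le\epsilon$.
\end{definition}

Given landmarks $x'_1,\dots,x'_N$ and $\al\in\mathbb{R}^N$, let $h_{\al}=\sum_j\alpha_jK(\cdot,x'_j)$. With $\ell(h,z)=(1-yh(x))_+$, the true and empirical losses are $\Rt(\al)=\E_{z}\ell(h_{\al},z)$ and $\Rh(\al)=\frac1n\sum_i\ell(h_{\al},z_i)$. The classifier is obtained from the linear program
\begin{equation}\label{eq:lp}
\min_{\al}\ \Rh(\al)\qquad\text{s.t. }\|\al\|_1\le1/\gamma .
\end{equation}
\citet{bbs} proved that, for a good similarity and $\delta<\gamma\epsilon_1/4$, drawing $N=O(\ln(2/\delta)/(\tau\epsilon_1^2\gamma^2))$ landmarks from $P$ yields, with probability $1-\delta$, a feasible $\al$ with $\Rt(\al)\le\epsilon+\epsilon_1$. It remains to control
\[
\Gamma=\sup_{\|\al\|_1\le1/\gamma}|\Rt(\al)-\Rh(\al)| .
\]
The result that we improve is the following. Its proof, based on \citet{xu}, applies to all feasible $\al$ at once.

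\begin{theorem}\citep{nicolae}\label{thm:old}
Let $K$ be $L$-lipschitz, and let $\X\times\{-1,1\}$ be partitioned into $M$ cells, each having a constant label and diameter at most $\rho$. With probability at least $1-\delta$,
\[
\Gamma\le\frac{L\rho}{\gamma}+\Big(1+\frac1\gamma\Big)\sqrt{\frac{2M\ln2+2\ln(1/\delta)}{n}} .
\]
\end{theorem}

For $L=1$ and $\gamma\le1$, the best choice of $\rho$ gives the order $n^{-1/(d+2)}/\gamma$. \citet{kawaguchi} refined robustness bounds by essentially replacing $M$ with the number of occupied cells, but they keep the first term. Two other arguments give better rates in the worst case. The first uses the complexity of the whole lipschitz class \citep{dudley,akt,luxburg,bobkov}, and bounds $\gamma\Gamma$ at the order $n^{-1/2}$, $\sqrt{\ln n/n}$ or $n^{-1/d}$ for $d=1$, $d=2$ or $d\geq3$. The second uses only the $L_1$ constraint, and gives $\sqrt{\ln(2N)/n}$ \citep{kakade}. Rademacher analyses of related similarity learning problems appear in \citet{kar} and \citet{guo}.

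For general real-valued classes, uniform convergence is controlled by the fat-shattering dimension, either at one scale \citep{alon} or integrated over all scales \citep{rv}. The latter result is the closest to ours. As explained after Theorem~\ref{thm:sat}, it leaves a logarithmic gap, which we close.

We use the following standard facts \citep{lt,blm}.
\begin{itemize}
\item \emph{Symmetrization.} If $S=(x_i)\sim\mu^m$, then $\E\sup_f(\mu-\mu_S)f\le\frac2m\E\sup_f\sum_i\sigma_if(x_i)$.
\item \emph{Contraction.} If the $\phi_i$ are $1$-lipschitz, then $\E\sup_f\sum_i\sigma_i\phi_i(f(x_i))\le\E\sup_f\sum_i\sigma_if(x_i)$.
\item \emph{Gaussian processes.} Let $(U_f)$ and $(U'_f)$ be centered Gaussian processes on a set of size $M$. If the $U_f$ have variance at most $1$, then $\E\max U_f\le\sqrt{2\ln M}$. If $\E(U_f-U_h)^2\geq t^2$ for all $f\neq h$, then $t\sqrt{\ln M}\le C\,\E\max U_f$ (Sudakov). If $\E(U_f-U_h)^2\le\E(U'_f-U'_h)^2$ for all $f,h$, then $\E\max U_f\le\E\max U'_f$ (Sudakov--Fernique).
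\item \emph{Bounded differences.} If $Z$ is a function of $m$ independent variables, each of which can change it by at most $a$, then $\operatorname{Var}Z\le ma^2/4$ and $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2ma^2/8}$.
\end{itemize}

\section{Consistency Guarantees}

We start with the quantity that will take the place of robustness. It is a normalized worst-case Rademacher complexity \citep{bm}, known in Banach space theory as an equal-norm type $2$ constant.

\begin{definition}[Complexity on $m$ points]
For a uniformly bounded class $F$ of real functions on $\X$, let
\[
T_m(F)=\frac1{\sqrt m}\sup_{x_1,\dots,x_m\in\X}\E\sup_{f\in F}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big| .
\]
For a similarity $K$, let $T_m(K)=T_m(\{K(\cdot,x'):x'\in\X\})$.
\end{definition}

Note that $T_1(K)=b$ and $T_m(K)\le b\sqrt m$. The sequence $\sqrt m\,T_m$ is nondecreasing and subadditive. Moreover,
\begin{equation}\label{eq:mono}
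T_{am}\le\sqrt a\,T_m\quad(a\in\mathbb{N}),\qquad\qquad T_j\le2T_m\quad(j\le m).
\end{equation}
The first inequality is subadditivity. For the second, repeat each of $j$ points $r=\lfloor m/j\rfloor\geq m/(2j)$ times. The signs attached to the $i$-th point add up to a symmetric variable $W_i$, and $\E|W_i|\geq\sqrt{r/2}$ by Khintchine's inequality. Jensen's inequality, conditionally on the signs of the $W_i$, then gives $\sqrt m\,T_m\geq\sqrt{r/2}\,\sqrt j\,T_j$.

Our first result states that, for a finite class, $T_m$ saturates at a logarithmic sample size.

\begin{theorem}\label{thm:sat}
Let $k\geq1$ be an integer and let $F$ be a class of at most $2^{k+1}$ bounded functions. Then $T_n(F)\le C\,T_k(F)$ for every $n$.
\end{theorem}

The order of $k$ cannot be reduced, because the class of all sign patterns on $k$ points has $T_j=\sqrt j$ for $j\le k$. Theorem~\ref{thm:sat} is in the spirit of the theorem of \citet{tj} that the type $2$ constant of a normed space can be computed with as many vectors as its dimension. In our setting that dimension may be as large as $|F|$. Closer to our statement, the results of \citet{rv} give $T_n(F)\le C\int_0^\infty\sqrt{\mathrm{fat}_t(F)}\,dt$. Since the integer $\mathrm{fat}_t(F)$ is at most $C\min(k,T_k^2/t^2)$, this yields Theorem~\ref{thm:sat} with an extra factor $\ln(2k)$. To remove this factor, we use entropy only to bound an error term.

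For the proof, we replace $F$ by $F\cup-F$, which does not change $T_m=T_m(F)$ and leaves $\ln|F|\le3k$. For a finitely supported probability measure $\mu$, set
\[
U^\mu_f=\sum_xg_x\sqrt{\mu(x)}f(x),\qquad G(\mu)=\E\max_{f\in F}U^\mu_f,\qquad G=\sup_\mu G(\mu).
\]
This supremum was studied by \citet{gz}. It is finite because $F$ is finite and bounded, and we may assume that it is positive. If $S=(x_1,\dots,x_m)$, then $G(\mu_S)=m^{-1/2}\E\max_f\sum_ig_if(x_i)$. We have
\begin{equation}\label{eq:GT}
T_m\le\tfrac32G,\qquad\qquad G(\mu_S)\le4T_m .
\end{equation}
The first inequality follows from Jensen's inequality and $\E|g_i|\geq2/3$. For the second, write $g_i=\sigma_i\int_0^\infty\mathbf{1}\{|g_i|>t\}\,dt$, and let $m_t$ count the indices with $|g_i|>t$. By \eqref{eq:mono},
\[
\sqrt m\,G(\mu_S)\le\int_0^\infty2T_m\,\E\sqrt{m_t}\,dt\le2T_m\sqrt m\int_0^\infty e^{-t^2/4}dt\le4T_m\sqrt m .
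\]

Sudakov's inequality bounds the entropy of $F$ in $L_2(\mu)$. We need the same bound in $L_4(\mu)$. Estimates of this kind were obtained combinatorially by \citet{rv}. We give a direct proof, which combines a change of measure with a greedy form of Maurey's averaging argument \citep{pisier}. The idea of deriving a fractional cover from a learning rule also appears in \citet{alon}.

\begin{lemma}\label{lem:ent}
For every finitely supported $\mu$, there are partitions $\mathcal{P}_0=\{F\},\mathcal{P}_1,\dots$ of $F$ such that $\ln|\mathcal{P}_j|\le C4^j$ and each cell of $\mathcal{P}_j$ has $L_4(\mu)$-diameter at most $D_j=3G\,2^{-j}$.
\end{lemma}

\begin{proof}
All norms in this proof refer to $\mu$. It is enough to prove the following claim: if $0<D\le3G$, and $H\subseteq F$ satisfies $D/4\le\|f-h\|_4\le D$ for all distinct $f,h\in H$, then $\ln|H|\le CG^2/D^2$. Indeed, $F$ has diameter at most $2T_1\le D_0$. In each cell of $\mathcal{P}_j$, take a maximal subset with mutual distances at least $D_j/4$, and assign every function to a nearest element of this subset. By the claim, this splits the cell into at most $e^{C4^j}$ parts of diameter at most $D_{j+1}$. The lemma follows by summing a geometric series.

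\emph{Step 1: a distribution on $H$.} Let $t=D/1024$ and $v=\lceil C_0G^2/t^2\rceil$, where $C_0\geq36$ is a large enough constant. By Sudakov's inequality, for each $S\in(\operatorname{supp}\mu)^v$, the set $H$ has a $t$-net $H_S\subseteq H$ in $L_2(\mu_S)$ with $|H_S|\le e^v$. Let $\nu$ be the law of a uniform element of $H_S$ when $S\sim\mu^v$. We show that, for every $f\in H$ and every $w\geq0$ with $\|w\|_{4/3}\le1$,
\begin{equation}\label{eq:weak}
\nu\{h:\mu(w|h-f|)\le4t\}\geq e^{-7v}.
\end{equation}
Let $Q$ have density $q=(1+w)/\mu(1+w)$ with respect to $\mu$. Since $1\le\mu(1+w)\le2$, we have $w\le2q$ and $\|q\|_{4/3}\le2$. Symmetrization, contraction and \eqref{eq:GT} give
\[
\E_{S\sim Q^v}\max_{h\in H}(Q-\mu_S)|h-f|\le\frac{2T_v}{\sqrt v}\le\frac{3G}{\sqrt v}\le\frac t2 .
\]
This maximum is nonnegative, as $h=f$ is allowed. Let $E$ be the set of tuples for which it is at most $t$. By the inequalities of Markov and H\"older,
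\[
\tfrac12\le Q^v(E)\le\|q\|_{4/3}^v\,\mu^v(E)^{1/4},\qquad\text{so}\qquad\mu^v(E)\geq2^{-8v}.
\]
For $S\in E$, some $h\in H_S$ has $\mu_S|h-f|\le t$, and therefore $\mu(w|h-f|)\le2Q|h-f|\le4t$. It is selected with probability at least $e^{-v}$, which proves \eqref{eq:weak}.

\emph{Step 2: averaging.} For all functions $s$ and $u$,
\begin{equation}\label{eq:smooth}
\|s+u\|_4^2\le\|s\|_4^2+2\|s\|_4\,\mu(w_s|u|)+3\|u\|_4^2,
\end{equation}
where $w_s=|s|^3/\|s\|_4^3$, with $w_s=0$ if $\|s\|_4=0$. This follows from Taylor's formula for $\lambda\mapsto\|z\|_4^2$ with $z=s+\lambda u$, whose second derivative is at most $6\mu(z^2u^2)/\|z\|_4^2\le6\|u\|_4^2$. (If $z$ vanishes for some $\lambda$, the second derivative is constant and equal to $2\|u\|_4^2$.) Note that $\|w_s\|_{4/3}\le1$.

Let $r=768$ and draw $h_1,\dots,h_r$ independently from $\nu$. Fix $f\in H$ and set $s_j=\sum_{i\le j}(h_i-f)$, so that $\|s_j\|_4\le jD$. Given $h_1,\dots,h_j$, inequalities \eqref{eq:weak} and \eqref{eq:smooth} show that
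\[
\|s_{j+1}\|_4^2\le\|s_j\|_4^2+8jDt+3D^2
\]
with probability at least $e^{-7v}$. Hence, with probability at least $e^{-7vr}$,
\[
\Big\|\frac1r\sum_{i=1}^rh_i-f\Big\|_4^2\le4Dt+\frac{3D^2}{r}=\frac{D^2}{128}<\Big(\frac D8\Big)^2 .
\]
The law $\nu$ does not depend on $f$, and these events are disjoint for distinct $f\in H$. Thus $|H|\le e^{7vr}$. The claim follows since $v\le CG^2/D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Fix $\mu$ and the partitions of Lemma~\ref{lem:ent}. Draw $S\sim\mu^m$, with $m$ to be chosen, and define $\Delta_j\geq0$ by
\[
\Delta_j^2=\max\{(\mu-\mu_S)(f-h)^2:\ f,h\text{ in the same cell of }\mathcal{P}_j\}.
\]
As $F$ is finite, $\Delta_j=0$ for all large $j$. For $u>0$, the function $\psi(a)=\min(a^2,u^2)$ is $2u$-lipschitz and satisfies $a^2-a^4/u^2\le\psi(a)\le a^2$. Therefore
\begin{align}
\E\Delta_j^2&\le\E\max_{f,h\in F}(\mu-\mu_S)\psi(f-h)+\frac{D_j^4}{u^2}\label{eq:d1}\\
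&\le\frac{8uT_m}{\sqrt m}+\frac{D_j^4}{u^2}\le\frac{12uG}{\sqrt m}+\frac{D_j^4}{u^2}.\label{eq:d2}
\end{align}
Line \eqref{eq:d1} uses the $L_4$-diameter of the cells. Line \eqref{eq:d2} uses symmetrization and contraction, then \eqref{eq:GT}. Taking $u^3=D_j^4\sqrt m/G$, we obtain
\begin{equation}\label{eq:delta}
\E\Delta_j\le CG\,2^{-2j/3}m^{-1/6}.
\end{equation}

Now fix $S$. Attach a new standard Gaussian variable $g_{j,B}$ to each cell $B\in\mathcal{P}_j$, let $B_j(f)$ be the cell of $\mathcal{P}_j$ containing $f$, and set
\[
U'_f=U^{\mu_S}_f+\sum_{j\geq0}\Delta_j\,g_{j+1,B_{j+1}(f)} .
\]
If $\mu(f-h)^2>0$, there is a last index $j$ at which $f$ and $h$ share a cell, and then
\[
\E_g(U'_f-U'_h)^2\geq\mu_S(f-h)^2+2\Delta_j^2\geq\mu(f-h)^2=\E(U^\mu_f-U^\mu_h)^2 .
\]
The Sudakov--Fernique inequality gives $G(\mu)\le G(\mu_S)+\sum_j\Delta_j\sqrt{2\ln|\mathcal{P}_{j+1}|}$. We average over $S$ and apply \eqref{eq:GT}, \eqref{eq:delta} and $\ln|\mathcal{P}_{j+1}|\le C\min(4^j,k)$:
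\[
G(\mu)\le4T_m+CGm^{-1/6}\sum_{j\geq0}2^{-2j/3}\min(2^j,\sqrt k)\le4T_m+C_1G\,(k/m)^{1/6},
\]
where $C_1$ is absolute. Choose $m=ak$ with $a=\lceil(2C_1)^6\rceil$, and take the supremum over $\mu$. We get $G\le4T_{ak}+G/2$. By \eqref{eq:GT} and \eqref{eq:mono}, $T_n\le\frac32G\le12T_{ak}\le12\sqrt a\,T_k$.
\end{proof}

We can now state the generalization bound. From here on,
\[
k=\min\{n,\ 1+\lfloor\log_2N\rfloor\}.
\]

\begin{theorem}\label{thm:upper}
Let $K$ be any similarity and $P$ any distribution. Suppose that the $N$ landmarks consist of points chosen independently of the training sample and, possibly, of training instances whose indices are fixed in advance. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gamma\le\frac{C\,T_k(K)+b\sqrt{8\ln(2/\delta)}}{\gamma\sqrt n}.
\]
\end{theorem}

\begin{proof}
Condition on the independent landmarks, and let $(\tilde z_i)$ be an independent copy of the sample. Let $F$ consist of the functions $K(\cdot,x')$, where $x'$ is a landmark for either sample. Then $|F|\le2N$, and $F$ is unchanged when some $z_i$ is exchanged with $\tilde z_i$. The set $\mathcal{H}=\gamma^{-1}\operatorname{conv}(F\cup-F)$ contains all feasible $h_{\al}$. Put
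\[
Z=\sup_{\|\al\|_1\le1/\gamma}(\Rt(\al)-\Rh(\al)),\qquad Z'=\sup_{h\in\mathcal{H}}\frac1n\sum_i\sigma_i\big(\ell(h,\tilde z_i)-\ell(h,z_i)\big).
\]
Jensen's inequality and the invariance under exchanges give $\E e^{\lambda Z}\le\E e^{\lambda Z'}$ for $\lambda>0$. Given both samples,
\begin{equation}\label{eq:rad}
\E_\sigma Z'\le\frac{2T_n(F)}{\gamma\sqrt n}\le\frac{C\,T_k(K)}{\gamma\sqrt n}.
\end{equation}
The first inequality holds by contraction, since a linear form on a convex hull is maximal at an extreme point. The second is immediate if $k=n$. Otherwise $|F|\le2^{k+1}$, and it follows from Theorem~\ref{thm:sat}. Each sign changes $Z'$ by at most $4b/(\gamma n)$, so
\[
\E e^{\lambda Z}\le\exp\Big(\lambda\frac{C\,T_k(K)}{\gamma\sqrt n}+\frac{2\lambda^2b^2}{\gamma^2n}\Big).
\]
By Chernoff's method, $Z$ exceeds the stated bound with probability at most $\delta/2$. The same argument applies to $\Rh-\Rt$.
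\end{proof}

To compare this with Theorem~\ref{thm:old}, observe that the functions bounded by $a$ and constant on each of $M$ given cells form a class with
\begin{equation}\label{eq:cells}
T_k\le a\sqrt M .
\end{equation}
Indeed, a cell containing $k_i$ of the points contributes at most $a\sqrt{k_i}$, and $\sum_i\sqrt{k_i}\le\sqrt{Mk}$. Under the assumptions of Theorem~\ref{thm:old}, each $K(\cdot,x')$ is uniformly within $L\rho$ of such a function with $a=1$. Hence $T_k(K)\le\sqrt M+L\rho\sqrt k$, and Theorem~\ref{thm:upper} gives
\[
\Gamma\le C\,\frac{L\rho}{\gamma}\sqrt{\frac kn}+\frac C\gamma\sqrt{\frac{M+\ln(1/\delta)}{n}} .
\]
The robustness term is thus multiplied by $\sqrt{k/n}$, and it vanishes as $n$ grows even when the partition is fixed. The two other bounds on $\Gamma$ recalled in Section~\ref{sec:notations} follow from $T_k(K)\le\sqrt k$ and $T_k(K)\le2T_n(K)$.

The next result shows that there is no similarity for which Theorem~\ref{thm:upper} can be improved by more than a constant, apart from the trivial cap $\Gamma\le2b/\gamma$.

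\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Fix any $K$, $n$, $N$, $\gamma>0$ and $0<\delta\le\delta_0$, and let $\Lambda=T_k(K)+b\sqrt{\min(n,\ln(1/\delta))}$. Let the landmarks be drawn i.i.d.\ from the marginal of $P$, independently of the sample.
\begin{enumerate}
\item[(a)] For some $P$, with probability greater than $\delta$, we have $\Gamma\geq c\Lambda/(\gamma\sqrt n)$.
\item[(b)] For some $P$, with probability greater than $\delta$, every solution $\hat\al$ of Problem~\eqref{eq:lp} satisfies
$\Rt(\hat\al)-\Rh(\hat\al)\geq c\Lambda/(\max(\gamma,b)\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $b>0$. The labels will be uniform and independent of the instances. Let
\[
V=\max_{j\le N}\Big|\frac1n\sum_{t=1}^ny_tK(x_t,x'_j)\Big| .
\]
We first find a marginal for which
\begin{equation}\label{eq:V}
\Pr(V\geq c\Lambda/\sqrt n)>\delta .
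\end{equation}
It suffices to treat each of the two terms of $\Lambda$ separately. This part of the proof does not use $b\le1$.

\emph{Step 1: the complexity term.} Choose points $u_1,\dots,u_k$ and, for each $s\in\{-1,1\}^k$, a point $v_s$ and a sign $\theta_s$, such that the numbers $a(s)=\theta_s\sum_is_iK(u_i,v_s)$ are nonnegative and have average at least $\frac12\sqrt k\,T_k(K)$. To generate an instance, draw a tag equal to $0$ with probability $1/2$, and to each $i\in\{1,\dots,k\}$ with probability $1/(2k)$. For tag $i\geq1$, output $u_i$. For tag $0$, output $v_s$ with $s$ uniform. Since $N\geq2^{k-1}$, each given $v_s$ is a landmark with probability at least $1-e^{-1/4}>1/5$.

For $i\geq1$, let $W_i$ be the sum of the training labels with tag $i$. Then $\kappa=\E W_i^2=n/(2k)\geq1/2$ and $\E W_i^4\le\kappa+3\kappa^2\le5\kappa^2$. H\"older's inequality gives $\E|W_i|\geq\sqrt{\kappa/5}$. Let $s$ be the vector of signs of the $W_i$, with zeros resolved by fair coins. Flipping all labels with a given tag preserves the law of the sample. Hence $s$ is uniform, and it is independent of the $|W_i|$, of the examples with tag $0$, and of the landmarks. We have
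\[
nV\geq\mathbf{1}\{v_s\text{ is a landmark}\}\cdot\theta_s\sum_ty_tK(x_t,v_s).
\]
Given $s$ and the landmarks, the second factor has mean $a(s)\,\E|W_1|$, because the examples with tag $0$ contribute zero. Thus
\[
\E V\geq\frac1{5n}\sqrt{\frac n{10k}}\cdot\frac{\sqrt k\,T_k(K)}2=\frac{c\,T_k(K)}{\sqrt n}.
\]
Given the landmarks, $V$ has mean at most $C\,T_k(K)/\sqrt n$, as in \eqref{eq:rad}, and variance at most $b^2/n\le4T_k(K)^2/n$. So $\E V^2\le C(\E V)^2$. By the Paley--Zygmund inequality, $V\geq\frac12\E V$ with probability at least an absolute constant, and we take $\delta_0$ below this constant.

\emph{Step 2: the confidence term.} Choose $u,v$ with $|K(u,v)|\geq b/2$, and let a fair coin decide whether an instance is $u$ or $v$. With probability at least $1/4$, the first landmark is $v$ and the coin selects $u$ for $m\geq n/2$ training examples. We use the binomial estimate
\[
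\Pr\Big(\sum_{i\le m}\sigma_i\geq c\sqrt{m\min(m,\xi)}\Big)\geq ce^{-\xi}\qquad(\xi\geq0)
\]
\citep[see][]{ms} with $\xi=\frac12\ln(1/\delta)$. With probability at least $1/2$, the independent contribution of the other examples to $\sum_ty_tK(x_t,v)$ is zero or has the sign of $K(u,v)$. Hence $V\geq cb\sqrt{\min(n,\ln(1/\delta))/n}$ with probability at least $c\sqrt\delta$, which exceeds $\delta$ if $\delta_0$ is small. This proves \eqref{eq:V}.

\emph{Step 3: the hinge loss.} With uniform labels, $\Rt(\al)=\Rt(-\al)\geq1$ for every $\al$. The vectors $\pm\mathbf{e}_j/\max(\gamma,b)$ are feasible and satisfy $|h_{\al}|\le1$, so one of them has empirical loss $1-V/\max(\gamma,b)$. Together with \eqref{eq:V}, this gives (b).

For (a), let $\phi(a)=(1+a)_+-(1-a)_+$ and $\tilde K=\phi(K/\gamma)$. The function $\phi$ is odd and its slopes lie in $[1,2]$. Contraction applied to $\phi^{-1}$ shows that $T_m(\tilde K)\geq T_m(K)/\gamma$, in particular for $m=1$ and $m=k$. For every $j$,
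\[
2\Gamma\geq\big|\Rh(-\mathbf{e}_j/\gamma)-\Rh(\mathbf{e}_j/\gamma)\big|=\Big|\frac1n\sum_ty_t\tilde K(x_t,x'_j)\Big| .
\]
We conclude by applying \eqref{eq:V} to $\tilde K$.
\end{proof}

We now return to the assumption of Theorem~\ref{thm:old} and compute the best bound that it allows. Define
\[
\Phi_d(k,L)=1+\min\{\sqrt k,\ \varphi_d\},\qquad
\varphi_d=\begin{cases}\sqrt L&\text{if }d=1,\\ L\sqrt{\ln(e+k/L^2)}&\text{if }d=2,\\ L\,k^{1/2-1/d}&\text{if }d\geq3.\end{cases}
\]

\begin{theorem}\label{thm:lip}
Let $d\geq1$ and $L>0$. Every $L$-lipschitz similarity satisfies $T_k(K)\le C\,\Phi_d(k,L)$, and one of them satisfies $T_k(K)\geq c\,\Phi_d(k,L)$ for all $k$. Consequently, for $\delta\le\delta_0$, the smallest bound on $\Gamma$ that holds with probability $1-\delta$ for all $L$-lipschitz similarities and all distributions is, up to absolute constants,
\[
\frac{\Phi_d(k,L)+\sqrt{\min(n,\ln(1/\delta))}}{\gamma\sqrt n}.
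\]
\end{theorem}

The proof adapts classical arguments on empirical measures: the multiscale decomposition of \citet{dudley}, the Fourier method of \citet{bobkov}, and the matching theorem of \citet{akt}.

\begin{proof}
Let $\F_L$ be the class of $L$-lipschitz functions from $\X$ to $[-1,1]$. Clearly $T_k(K)\le T_k(\F_L)\le\sqrt k$. To obtain $T_k(K)=T_k(\F_L)$ for all $k$, and thus $b=1$, take a uniformly dense sequence $(f_j)$ in $\F_L$ and distinct points $v_j$. Then set $K(\cdot,v_j)=f_j$, and $K=0$ elsewhere. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it remains to estimate $T_k(\F_L)$.

\emph{Upper bound for $d\geq3$.} For $j\geq0$, take a $2^{-j}$-net $\mathcal{N}_j\subseteq\X$ of size at most $M_j=(3\cdot2^j)^d$, with $\mathcal{N}_0=\{0\}$. Let $J$ be the largest $j$ with $M_j\le k$, or $0$ if there is none. Then $2^{-J}\le6k^{-1/d}$. Let $\pi_Jx$ be a nearest point to $x$ in $\mathcal{N}_J$, and let $\pi_{j-1}x$ be a nearest point to $\pi_jx$ in $\mathcal{N}_{j-1}$, with ties broken in a fixed order. Write
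\[
f(x)=f(0)+\sum_{j=1}^J\big(f(\pi_jx)-f(\pi_{j-1}x)\big)+\big(f(x)-f(\pi_Jx)\big).
\]
The $j$-th increment depends only on $\pi_jx$ and is bounded by $L2^{1-j}$. By \eqref{eq:cells},
\[
T_k(\F_L)\le1+\sum_{j=1}^JL2^{1-j}\sqrt{M_j}+L2^{-J}\sqrt k\le1+CLk^{1/2-1/d},
\]
since the terms of the sum grow geometrically with ratio at least $\sqrt2$.

\emph{Upper bound for $d\le2$.} Assume first $L\geq1$. Extend $f\in\F_L$ to an $L$-lipschitz function on $\mathbb{R}^d$, clip it at $\pm\min(1,(2-\|x\|_2)_+)$, and extend it periodically from $[-\pi,\pi]^d$. The result is still $L$-lipschitz and bounded by $1$. Parseval's identity gives $\sum_{\omega\in\mathbb{Z}^d}(L^2+\|\omega\|_2^2)|\hat f(\omega)|^2\le2L^2$. Convolution with the Gaussian law of covariance $t^2I$ changes $f$ by at most $\sqrt2Lt$, and it multiplies $\hat f(\omega)$ by $e^{-t^2\|\omega\|_2^2/2}$. Using the Cauchy--Schwarz inequality and $\E|\sum_{j\le k}\sigma_je^{\mathrm{i}\langle\omega,x_j\rangle}|^2=k$, we get
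\[
T_k(\F_L)\le Lt\sqrt{2k}+L\sqrt{2\Sigma_t},\qquad\Sigma_t=\sum_{\omega\in\mathbb{Z}^d}\frac{e^{-t^2\|\omega\|_2^2}}{L^2+\|\omega\|_2^2}.
\]
For $d=1$, we have $\Sigma_t\le C/L$, and we let $t\to0$. For $d=2$, take $t=k^{-1/2}$. The disc $\|\omega\|_2\le L$ contributes at most $C$ to $\Sigma_t$, and the shell $2^jL<\|\omega\|_2\le2^{j+1}L$ contributes at most $Ce^{-4^jL^2/k}$. Hence $\Sigma_t\le C\ln(e+k/L^2)$, as required. If $L<1$, each $f\in\F_L$ equals $f(0)+Lh$ with $h\in\F_1$, and the bound follows from $T_k(\F_L)\le1+LT_k(\F_1)$.

\emph{Lower bound for $d\neq2$.} By \eqref{eq:mono}, we always have $T_k(\F_L)\geq1/2$. By comparison of volumes, $\X$ contains $j$ points at mutual distances at least $j^{-1/d}$. Any sign pattern of amplitude $\min(1,Lj^{-1/d}/2)$ on these points extends to a function of $\F_L$. So, in every dimension,
\begin{equation}\label{eq:pack}
T_j(\F_L)\geq\sqrt j\,\min(1,Lj^{-1/d}/2).
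\end{equation}
For $d\geq3$, take $j=k$. For $d=1$ and $L\geq1$, take $j=\min(k,\lceil L\rceil)$ and use \eqref{eq:mono}. For $d=1$ and $L<1$, we have $\Phi_1\le2$.

\emph{Lower bound for $d=2$.} Let $L\geq1$. If $k<8L^2$, then \eqref{eq:pack} gives $T_k(\F_L)\geq\sqrt k/6$, so we assume $k\geq8L^2$. The theorem of \citet{akt} states that, for $m\geq2$, the optimal matching between two independent uniform $m$-samples in $[0,1]^2$ has expected total length at least $c\sqrt{m\ln m}$. By Kantorovich duality and symmetrization, there are $x_1,\dots,x_m\in[0,1]^2$ with
\[
\E\sup\Big\{\sum_i\sigma_if(x_i):\ f\text{ is $1$-lipschitz},\ f(0)=0\Big\}\geq c\sqrt{m\ln m}.
\]
Let $q=\lceil L\rceil$ and $m=\lfloor k/q^2\rfloor\geq\max(2,k/(8L^2))$. In $[-\frac12,\frac12]^2$, place $q^2$ squares of side $a=1/(2q)$ at mutual distances at least $a$, and put a scaled copy of these $m$ points in each. On every square, choose any $(L/3)$-lipschitz function that vanishes at the lower left corner. These functions are bounded by $\sqrt2La/3\le\min(1,La/2)$, so together they extend to a function of $\F_L$. Therefore
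\[
\sqrt k\,T_k(\F_L)\geq q^2\cdot\frac{La}3\cdot c\sqrt{m\ln m}\geq cL\sqrt{k\ln(e+k/L^2)} .
\]
If $L<1$, then $T_k(\F_L)\geq LT_k(\F_1)\geq cL\sqrt{\ln(e+k)}$. This suffices because $T_k(\F_L)\geq1/2$ and $\varphi_2\le L\sqrt{\ln(e+k)}+1$.
\end{proof}

The table below gives the order of the resulting bounds on $\gamma\Gamma$ for $L=1$, $\gamma\le1$, fixed $\delta$ and $N=n$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
&$d=1$&$d=2$&$d\geq3$\\
\hline
Robustness (Theorem~\ref{thm:old})&$n^{-1/3}$&$n^{-1/4}$&$n^{-1/(d+2)}$\\
Whole lipschitz class&$n^{-1/2}$&$\sqrt{\ln n/n}$&$n^{-1/d}$\\
$L_1$ constraint alone&$\sqrt{\ln n/n}$&$\sqrt{\ln n/n}$&$\sqrt{\ln n/n}$\\
Optimal (Theorem~\ref{thm:lip})&$n^{-1/2}$&$\sqrt{\ln\ln n/n}$&$(\ln n)^{1/2-1/d}/\sqrt n$\\
\hline
\end{tabular}
\end{center}

For every $d\geq2$, the gain over the best of the first three rows is unbounded. For $d\geq3$, the upper bound alone could also be reached by capping the entropy at $\ln(2N)$ in Dudley's integral. For $d=2$, that calculation gives $\ln k$ in place of $\sqrt{\ln k}$. The lower bound can also be transferred to the learned classifier with its full dependence on $\gamma\le1$. Indeed, let $d\geq3$, $L\geq1$ and $k\geq(L/\gamma)^d$, and let $K'$ be the extremal similarity for the constant $L/\gamma$. Then $\gamma K'$ is $L$-lipschitz, and Theorem~\ref{thm:lower}(b) shows that the solution of Problem~\eqref{eq:lp} can have a gap of order $Lk^{1/2-1/d}/(\gamma\sqrt n)$.

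A particular similarity may behave much better than the worst lipschitz one. We illustrate this with the three similarities of \citet{nicolae}, for matrices $\A$ that keep their values in $[-1,1]$. We use $T_k(K)\geq b/2$ and a classical estimate \citep{bm}: if $K(x,x')=\langle\phi(x),\psi(x')\rangle$ in a Hilbert space, then $T_k(K)\le\sup\|\phi\|\sup\|\psi\|$.

\begin{example}
For $K^1_{\A}(x,x')=1-(x-x')^T\A(x-x')$, we have $\frac12\le T_k\le1+4\|\A\|_2$.
\end{example}

\begin{example}
For $K^2_{\A}(x,x')=x^T\A x'$, we have $\frac12\|\A\|_2\le T_k\le\|\A\|_2$.
\end{example}

\begin{example}
For $K^3_{\A}(x,x')=\exp\big(-(x-x')^T\A(x-x')/(2\beta^2)\big)$ with $\A\succeq0$, we have $\frac12\le T_k\le1$.
\end{example}

For $K^1_{\A}$, the estimate is applied separately to $1-x'^T\A x'$, $-x^T\A x$ and $x^T(\A+\A^T)x'$. It applies directly to $K^2_{\A}$, and also to $K^3_{\A}$, which is a positive semi-definite kernel with unit diagonal. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the worst-case value of $\Gamma$ for $K^3_{\A}$ is of order $1/(\gamma\sqrt n)$ for every bandwidth $\beta$. Increasing $\beta$ makes the lipschitz constant arbitrarily small, but it improves this value by at most a constant factor.

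\section{Conclusion}

We have shown that, for every bounded similarity $K$, the worst-case uniform gap between true and empirical losses in the $(\epsilon,\gamma,\tau)$-good framework is of order $T_k(K)/(\gamma\sqrt n)$, with $k$ of order $\min(n,\log N)$. We have also computed this quantity for lipschitz similarities. The optimality concerns bounds that hold for all distributions and all feasible separators, and it extends to the learned separator when $\gamma\geq b$. Smaller bounds remain possible for favorable distributions, such as those with very small $\epsilon$, or for the learned separator when $\gamma\ll b$. For metric learning, our results suggest balancing the goodness of a similarity against $T_k(K)$ rather than against its lipschitz constant.

\end{document}
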